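\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\z}{\mathbf{0}}

\title{Optimal State Preparation From Classical Shadows\\ Must Look Exponentially Far Beyond the Light Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An alternating layered circuit of depth $d$ on $n$ qubits can be trained from classical shadows, because each term of a local cost function lives in a light cone of $2d$ qubits. Estimating these terms takes about $4^d$ shadows with Clifford measurements. We ask whether the measurement outcomes outside a light cone are of any use. For the problem of finding a preparation circuit for a state that the ansatz can express, they give a quadratic saving. The optimal number of shadows, over all nonadaptive single-copy measurements, is $\min\{n,2^d\}$ up to factors polynomial in $d$, and measurement circuits of constant depth come arbitrarily close to this exponent. We also determine how far one has to look. On a long ring, if each gate is chosen from the outcomes within distance $L$ of it, the optimal number is $\max\{2^d,4^d/L\}$ up to a factor $2^{O(\sqrt d)}$. Optimal training therefore uses outcomes at distance $2^{d-O(\sqrt d)}$, although the state has no correlations beyond distance $2d$.
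\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) with a quantum input pays for its training in copies of that input. Classical shadows \citep{HKP} allow the payment to be made once: the copies are measured in advance, and the circuit is fitted to the record. \citet{ALSO} developed this idea for the alternating layered ansatz, which at small depth avoids barren plateaus for local costs \citep{Cerezo}. Their method, Alternating Layered Shadow Optimization (ALSO), estimates each term of the cost from the shadows of the $2d$ qubits in its light cone, where $d$ is the depth. Their guarantee needs a number of shadows proportional to $16^d$. Random Clifford measurements on the light cones lower this to $4^d\poly(d)$.

Their first application is state preparation. Given copies of an $n$-qubit state $\ket\psi$, one looks for parameters $\bt$ of the ansatz $U(\bt)$ with a small value of
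\begin{equation}\label{eq:cost}
C_\psi(\bt)=\frac1n\sum_{i=1}^n\bra\psi h_i(\bt)\ket\psi,\qquad h_i(\bt)=U(\bt)^\dagger\,\ket1_i\!\bra1\,U(\bt).
\end{equation}
In their experiments the target is compatible with the ansatz, and we make the same assumption: $\ket\psi=U(\bt^*)^\dagger\ket\z$ for some unknown $\bt^*$.

When ALSO estimates the $i$th term, it discards all outcomes outside the light cone of $i$. This looks harmless, since regions of $\ket\psi$ more than $2d$ apart are in a product state. We show that the discarded outcomes are worth a factor of about $2^d$. For any fixed target cost below the trivial value $1/2$, our results are as follows.

\begin{enumerate}
\item \emph{The optimal number of shadows is $\min\{n,2^d\}$}, up to factors polynomial in $d$. The lower bound allows any nonadaptive measurement of each copy and any post-processing. On a long ring, the upper bound measures small groups of neighbouring qubits in random bases. Groups of size about $b$ give $2^{d+O(d/b)}\poly(d)$ shadows.

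\item \emph{Reaching the optimum requires exponentially distant outcomes.} If each gate is chosen from the outcomes within distance $L$, with $d\ll L\le 2^d$ and $n\ge12L$, then the optimal number of shadows is $4^d/L$ up to a factor $2^{O(\sqrt d)}$.
\end{enumerate}

The reason is purification. A light cone has two boundaries, and each can carry $d$ bits of entanglement. Its state can thus have purity $4^{-d}$, and the signal seen by a random measurement scales with this purity. Conditioning on the outcomes of $k\le2^d$ further blocks on each side raises the purity to about $k^2/4^d$. The signal grows as $k^2$, while the number of unknown gates involved grows only as $k$.

These are results about copies, and we do not claim a fast algorithm. Our post-processing is an exhaustive search, which at the optimal range takes time doubly exponential in $d$.

\section{Related Works}

Two upper bounds follow from earlier work. One is the bound $4^d\poly(d)$ above, which comes from the variance $O(\tr O^2)$ of Clifford shadows \citep{HKP}. The other is $\widetilde O(nd)$, from the method of \citet{Zhao} for learning states of bounded gate complexity with global Clifford shadows. At $d=\frac12\log_2n$ both are of order $n$, up to logarithms. We show that the answer there is $\widetilde\Theta(\sqrt n)$.

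Shallow-circuit states have been learned from local data by \citet{Rouze}, \citet{YuWei}, \citet{Shallow}, \citet{LandauLiu} and \citet{KKR}. \citet{AHS} recover random brickwork circuits exactly from $\poly(n)2^{O(d)}$ copies. These works address the dependence on $n$ or the running time, often for a stronger notion of error. We determine the base of the exponential in $d$. The single-copy lower bounds of \citet{CCHL} for predicting observables use highly mixed states, which our assumption on the target excludes.

Our proofs borrow several ideas. Purity is a submartingale along a quantum trajectory \citep{MK}, and \citet{FHH} found exponentially long purification times for random dynamics. Lemma~\ref{le:purify} gives a rate that holds for every circuit. Measuring most qubits and testing the conditional state of the rest is the idea behind the certification protocol of \citet{HPS}. Shadows from small entangled groups were studied by \citet{Ippoliti}, and the analysis of likelihoods through Hellinger affinities is classical \citep{LeCam}. The lower bounds control mutual information by a second moment, as in \citet{LoweNayak}. They evaluate that moment by a count similar to the domain-wall count of \citet{DHB}, for an ensemble built on a swap network \citep{Kivlichan}.

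\section{Background}

This section fixes the model and states the measurement inequality that we use.

\subsection{Preliminaries}

The $n$ qubits, with $n$ even, lie on a ring. An \emph{arc} is a set of consecutive positions. We write $\psi=\ket\psi\bra\psi$, and $\psi_X$ for its marginal on $X$. The Hilbert--Schmidt norm is $\|\cdot\|_2$. The von Neumann entropy $S$ and the binary entropy $H$ are measured in bits.

\subsection{The state preparation problem}

The ansatz $U(\bt)$ has $d$ layers of two-qubit gates, which alternate between the two pairings of neighbouring qubits. Each gate ranges independently over a family $\mathcal S\subseteq U(4)$. Our upper bounds hold for every family. For the lower bounds we assume that $\mathcal S$ contains all two-qubit Clifford gates, up to phase.

A \emph{target} is a state $U(\bt^*)^\dagger\ket\z$. Its marginal on an arc depends only on the gates within distance $d$ of that arc. The projector $h_i(\bt)$ acts within distance $d$ of $i$, depends only on the gates there, and annihilates $U(\bt)^\dagger\ket\z$.

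\subsection{Shadow protocols}

A \emph{shadow protocol} with $T$ copies draws a random seed, which selects one POVM for each copy. It then computes $\hat\bt$ from the seed and the outcomes. It \emph{achieves cost $\epsilon$} if $\E\,C_\psi(\hat\bt)\le\epsilon$ for every target $\psi$.

The protocol has \emph{range $L$} if each of its POVMs is a tensor product of POVMs on arcs, and each output gate depends only on the seed and on the outcomes of arcs lying within distance $L$ of that gate.

\subsection{Classical shadows from small groups}

Fix $1\le b\le d$ and divide the ring into arcs of between $b$ and $2b-1$ qubits, called \emph{groups}. A \emph{$b$-shadow} is obtained by measuring each group in an independent Haar-random basis and recording the observed vector.

On a union $X$ of groups, the outcome is a product vector $\ket y$. Put $M_y=2^{|X|}\ket y\bra y$, and let $dy$ be the uniform probability measure on these vectors. Then $\int M_y\,dy=\mathds1$, and a state $\rho$ has outcome density $\tr(M_y\rho)$.

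\begin{theorem}[\citealp{LW}, Theorem 5]\label{th:lw}
If $X$ consists of $K$ groups, then every Hermitian operator $\Delta$ on $X$ satisfies $\int|\tr(M_y\Delta)|\,dy\ge18^{-K/2}\|\Delta\|_2$.
\end{theorem}

We apply this only when $|X|\le10d$. The constant is then at least
\[
\kappa=18^{-5d/b}.
\]

\section{Long-Range Shadow Optimization}

We now describe the training method and bound the number of shadows that it consumes.

\subsection{Method}

The first lemma is a standard consequence of light cones. It writes a target as a chain of bipartite states.

\begin{lemma}\label{le:chain}
Cut the ring into two or more consecutive arcs $X_j$, each of at least $2d$ qubits. Let $A_j$ and $B_j$ be the first and last $d$ qubits of $X_j$. Every target has the form
\[
\ket\psi=\Big(\bigotimes_jV_j\Big)\Big(\ket\z\otimes\bigotimes_j\ket{\chi_j}_{B_jA_{j+1}}\Big),
\]
where $V_j$ is a nearest-neighbour circuit of depth at most $d$ inside $X_j$, and $\ket\z$ occupies the remaining qubits.
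\end{lemma}

\begin{proof}
Number the layers of $U(\bt^*)^\dagger$ in the order of application. For each cut, collect the gates of layer $t$ that act within the $d-t+1$ qubits on either side of the cut. This includes every gate crossing the cut. An earlier gate that shares a qubit with a collected gate is also collected, so the collected gates can be applied first. They prepare the states $\chi_j$. The other gates cross no cut and form the circuits $V_j$.
\end{proof}

We call the arcs $X_j$ \emph{blocks}. The next lemma shows that measuring a row of blocks purifies the register at its end. For an integer $k\ge1$, put
\[
\lambda=\tfrac14\min\{1,\;k\kappa^22^{-d}\}.
\]

\begin{lemma}\label{le:purify}
In Lemma~\ref{le:chain}, suppose that there are at least $k+2$ blocks, and that each of $X_1,\dots,X_k$ is a union of groups and has at most $10d$ qubits. Measure these $k$ blocks. Let $\sigma$ be the conditional state of $B_0$, before $V_0$ is applied. Then $\E\tr\sigma^2\ge\lambda$.
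\end{lemma}

\begin{proof}
Measure the blocks in order. Just before $X_j$ is measured, $B_0A_j$ is in a pure state $\Phi$, if we regard $V_j$ as not yet applied. For $j=1$ this state is $\chi_0$. The property passes to $j+1$ because a rank-one measurement of $X_j$ on $V_j(\ket\Phi\ket\z\ket{\chi_j})$ leaves a pure state on $B_0A_{j+1}$.

Condition on the earlier outcomes. Write $\sigma=\Phi_{B_0}$, $\gamma=\tr\sigma^2$ and $\tau=(\chi_j)_{B_j}$. Define an operator on $B_0X_j$ by
\[
\Gamma=V_j\big[(\Phi-\sigma\otimes\Phi_{A_j})\otimes\ket\z\bra\z\otimes\tau\big]V_j^\dagger .
\]
Since $\Phi$ is pure, $\|\Phi\|_2=1$ and $\|\sigma\otimes\Phi_{A_j}\|_2=\gamma$. Since $\tau$ is a state of $d$ qubits, $\|\tau\|_2\ge2^{-d/2}$. Hence $\|\Gamma\|_2\ge(1-\gamma)2^{-d/2}$.

Let $p(y)$ be the outcome density on $X_j$, and let $\sigma_y$ be the updated state of $B_0$. Then $\tr_{X_j}(M_y\Gamma)=p(y)(\sigma_y-\sigma)$. Expand $\Gamma=\sum_aO_a\otimes\Gamma_a$ in an orthonormal Hermitian operator basis $\{O_a\}$ of $B_0$. Minkowski's inequality and Theorem~\ref{th:lw} give
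\[
\E\|\sigma_y-\sigma\|_2=\int\Big(\sum_a\tr(M_y\Gamma_a)^2\Big)^{1/2}dy
\ge\Big(\sum_a\Big(\int|\tr(M_y\Gamma_a)|\,dy\Big)^2\Big)^{1/2}\ge\kappa\|\Gamma\|_2 .
\]
As $\E\sigma_y=\sigma$, it follows that
\[
\E\tr\sigma_y^2-\gamma=\E\|\sigma_y-\sigma\|_2^2\ge\kappa^22^{-d}(1-\gamma)^2 .
\]
By convexity, the mean purities $\bar\gamma_j$ after $j$ steps satisfy $\bar\gamma_j\ge\bar\gamma_{j-1}+\kappa^22^{-d}(1-\bar\gamma_{j-1})^2$. So either $\bar\gamma_k\ge1/2$, or each of the $k$ steps adds at least $\kappa^22^{-d}/4$.
\end{proof}

We use this to show that an error in a single term of the cost is visible in the outcomes of a long window.

\begin{lemma}\label{le:separate}
Let $k\ge5$ and $n\ge12kd$. Let $\psi$ be a target, let $\ket\phi=U(\bt)^\dagger\ket\z$, and put $\delta=\tr(h_i(\bt)\psi)$. Let $p$ and $q$ be the outcome densities of $\psi$ and $\phi$ on a set of groups that includes all groups lying within distance $5kd$ of $i$. Then
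\[
\int\sqrt{pq}\le1-\kappa^2\lambda^2\delta/12 .
\]
\end{lemma}

\begin{proof}
Let $X_0$ be the union of the groups meeting $[i-3d,i+3d]$. It has at most $10d$ qubits. On each side of it place $k$ blocks, each a union of groups with between $2d$ and $4d$ qubits. All these blocks lie within distance $5kd$ of $i$. The rest of the ring has at least $2d$ qubits and forms one more block. Discarding outcomes can only increase $\int\sqrt{pq}$, so we keep just the outcome $z$ on $X_0$ and the outcome $y$ on the $2k$ side blocks.

Let $\psi_y$ and $\phi_y$ be the conditional states of $X_0$. By Lemma~\ref{le:chain},
\[
\psi_y=V_0\big(\sigma^-_y\otimes\ket\z\bra\z\otimes\sigma^+_y\big)V_0^\dagger ,
\]
where the states $\sigma_y^-$ of $A_0$ and $\sigma^+_y$ of $B_0$ are independent under $p$. Put $\gamma_y=\tr\psi_y^2$. Lemma~\ref{le:purify} and its mirror image give $\E_p\gamma_y\ge\lambda^2$.

Write $h=h_i(\bt)$. The operator $V_0^\dagger hV_0$ acts within distance $2d$ of $i$, so it avoids $A_0$ and $B_0$. Its expectation in $\ket\z$ is therefore $\delta$, and $\|h\psi_y\|_2^2=\tr(h\psi_y^2)=\delta\gamma_y$. On the other hand, $h\ket\phi=0$ implies $h\phi_y=0$. Since $h$ is a projector, Theorem~\ref{th:lw} yields
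\[
D(y):=\int|p(y,z)-q(y,z)|\,dz\ge\kappa\,\|p(y)\psi_y-q(y)\phi_y\|_2\ge\kappa\,p(y)\sqrt{\delta\gamma_y}.
\]
We also have $D(y)\ge|p(y)-q(y)|$. Using the first bound when $q(y)\le2p(y)$ and the second otherwise, we obtain
\[
\frac{D(y)^2}{p(y)+q(y)}\ge\frac{\kappa^2\delta}{3}\,p(y)\gamma_y .
\]
Finally, by Cauchy--Schwarz in $z$,
\[
1-\int\sqrt{pq}\ge\frac14\int\frac{(p-q)^2}{p+q}\ge\frac14\int\frac{D(y)^2}{p(y)+q(y)}\,dy\ge\frac{\kappa^2\lambda^2\delta}{12}.\qedhere
\]
\end{proof}

Let $\mathcal N\subseteq\mathcal S$ be an $\eta$-net of $\mathcal S$ in operator norm. By comparing volumes, we can take $|\mathcal N|\le(3/\eta)^{32}$. The algorithm is as follows.

\begin{enumerate}
\item Take $T$ independent $b$-shadows of $\psi$.
\item Cut the ring into arcs of between $kd$ and $2kd$ qubits, called \emph{segments}. The \emph{window} of a segment $I$ consists of the groups lying within distance $5kd$ of $I$. A \emph{candidate} for $I$ assigns elements of $\mathcal N$ to the gates within distance $5kd+d$ of $I$.
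\item For each $I$, find a candidate that maximizes the likelihood of the outcomes in the window. Output those of its gates whose left qubit is in $I$.
\end{enumerate}

\subsection{Sample complexity}

\begin{theorem}\label{th:upper}
Let $0<\epsilon<1/2$, let $k\ge8/\epsilon$ be an integer, and let $n\ge12kd$. For a suitable $\eta$, the algorithm has range $7kd$ and achieves cost $\epsilon$ with
\[
T=O\Big(18^{30d/b}\cdot\frac{d^2(d+\log k)}{\epsilon}\cdot\max\Big\{k,\frac{4^d}{k}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
The range follows from the sizes of the segments and windows. Fix a segment $I$, and let $G=O(kd^2)$ bound the number of gates in a candidate. Round these gates of $\bt^*$ to the net, and call the resulting target $\psi^\circ$. Its trace distance from $\psi$ is at most $G\eta$.

Suppose first that the data come from $\psi^\circ$. Call a candidate $\bt$ \emph{bad} if $\tr(h_i(\bt)\psi^\circ)>\epsilon/4$ for some $i\in I$. We may extend a candidate to the whole ring arbitrarily, since this affects neither these projectors nor its outcome density on the window. Apply Markov's inequality to the square root of the likelihood ratio. By Lemma~\ref{le:separate}, a given bad candidate has likelihood at least that of $\psi^\circ$ with probability at most
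\[
\Big(\int\sqrt{pq}\Big)^T\le\exp(-T\kappa^2\lambda^2\epsilon/48).
\]
The maximizer is therefore bad with probability at most $\epsilon/4$ if we take
\[
T=\Big\lceil\frac{48\,(G\ln|\mathcal N|+\ln(4/\epsilon))}{\kappa^2\lambda^2\epsilon}\Big\rceil .
\]
For each $i\in I$, the $i$th term of the cost of the maximizer then has mean at most $\epsilon/2$.

Replacing $\psi^\circ$ by $\psi$, both in the $T$ copies and in the cost, adds at most $(T+1)G\eta$ to this mean. Since $TG/\epsilon\le2^{O(d+\log k)}\ln(3/\eta)$, we can make the addition at most $\epsilon/4$ with $\ln(1/\eta)=O(d+\log k)$.

The output circuit has the same projector $h_i$ as the maximizer whenever $[i-d,i+d]\subseteq I$. The other sites form a fraction at most $2/k\le\epsilon/4$ of $I$. So the expected cost is at most $\epsilon$. The stated bound on $T$ follows from $\lambda^2\ge\kappa^4\min\{1,k^2/4^d\}/16$.
\end{proof}

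When the hypotheses allow $k=2^d$, the choice $b=d$ gives $T=O(d^32^d/\epsilon)$, independently of $n$. For constant $b$, the measurement circuits have constant depth and the exponent is $(1+O(1/b))d$. We have not optimized the constants.

\section{Lower Bounds}

We construct random targets about which one measurement reveals only about $2^{-d}$ bits per qubit. A protocol of nontrivial cost has to learn a constant number of bits per qubit.

\subsection{Information in a shadow}

For a random state $\psi$ and a set $W$ of qubits, define
\[
K_W=\max_\phi\,4^{|W|}\,\E\big[\tr(\phi\,\psi_W)^2\big],
\]
where $\phi$ ranges over the states of $W$.

\begin{lemma}\label{le:info}
Let $\Theta$ be computed from an independent seed and from $T$ single-copy measurements of $\psi_W$ selected by that seed. Then for every set $X$ of qubits,
\[
S(\E\psi_X)-\E\,S\big(\E[\psi_X\mid\Theta]\big)\le T\log_2K_W .
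\]
\end{lemma}

\begin{proof}
Fix the seed. A POVM on $W$ can be written as $2^{|W|}\phi_y\,d\nu(y)$, where the $\phi_y$ are states and $\nu$ is a probability measure. Its outcome $Y$ has density $p_\psi(y)=2^{|W|}\tr(\phi_y\psi_W)$ with respect to $\nu$. By Jensen's inequality, the mutual information between $Y$ and the classical label $\psi$ is at most
\[
\E\log_2p_\psi(Y)\le\log_2\int\E\big[p_\psi(y)^2\big]\,d\nu(y)\le\log_2K_W .
\]
The $T$ outcomes are independent given $\psi$, so the mutual information between $\Theta$ and $\psi$ is at most $T\log_2K_W$. The left side of the claim is the mutual information between $\Theta$ and a fresh copy of $\psi_X$. Data processing finishes the proof.
\end{proof}

\subsection{The random targets}

Choose positive integers $s$ and $w$, and put $Q=2^s$ and $m=\lfloor n/2s\rfloor$. We assume $Q\ge\max\{28,w\}$ and $m\ge w+2$. Divide the ring into $m$ consecutive \emph{cells} of $s$ neighbouring pairs each, indexed modulo $m$. Fewer than $2s$ qubits are left over. They stay in $\ket0$, so they can be absorbed into any measurement. Let $\mathsf L_j$ and $\mathsf R_j$ be the sets of left and right members of the pairs in cell $j$.

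Start with every qubit of every cell in $\ket+$, and make the following choices independently.
\begin{enumerate}
\item For all $u\in\mathsf R_i$ and $v\in\mathsf L_j$ with $j\in[i-w,i]$, apply a controlled-$Z$ gate to $u,v$ with probability $1/2$.
\item Apply $\operatorname{diag}(1,\mathrm i)$ to each of these qubits with probability $1/2$.
\item Apply a uniformly random Clifford unitary to each cell.
\end{enumerate}

This state can be prepared in depth $(w+c_0)s$ for an absolute integer constant $c_0$. To see this, begin with $(w+2)s$ alternating layers of swaps, and label the qubits by their final positions, taking as pairs those of the last layer. Right members move right in every layer, and left members move left. The right member of pair $c$ thus meets the left members of pairs $c,c-1,\dots,c-(w+2)s+1$. These include all its partners in step 1, even across the leftover qubits. Merge each controlled-$Z$ gate into the swap where its two qubits meet, and merge the single-qubit gates into the first layer. Step 3 takes $O(s)$ further layers, because every Clifford unitary on a line of $2s$ qubits has a nearest-neighbour Clifford circuit of depth $O(s)$ \citep{MR}.

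We take $w=\lfloor d/s\rfloor-c_0$ and pad with identity gates. The random state $\psi$ is then a target, and
\begin{equation}\label{eq:Qw}
Q^{w}\ge2^d/Q^{c_0+1}.
\end{equation}

Step 3 includes a uniformly random Pauli operator. Hence $\E\psi$ is maximally mixed on the cells. For the same reason, cross terms vanish when we expand $\psi_W$ in Pauli operators, for any union $W$ of cells:
\begin{equation}\label{eq:moment}
4^{|W|}\,\E\big[\tr(\phi\,\psi_W)^2\big]=\E\sum_{P}\tr(P\phi)^2 .
\end{equation}
Here $P$ runs over the stabilizers of $\psi$ supported in $W$. Both facts remain true after conditioning on an event determined by steps 1 and 2. From now on we ignore the phases of Pauli operators.

\subsection{Counting stabilizers}

Before step 3, the stabilizers are $X^xZ^{Ax}$. Here $x$ is any bit string on the qubits of the cells, and $A$ is the symmetric binary matrix recording steps 1 and 2. The \emph{pattern} of $x$ is the pair of sets of cells
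\[
E=\bigcup_{i:\ x|_{\mathsf R_i}\ne0}[i-w,i],\qquad F=\bigcup_{j:\ x|_{\mathsf L_j}\ne0}[j,j+w].
\]
Write $\mathsf L_E=\bigcup_{j\in E}\mathsf L_j$, and similarly for other sets of cells. For fixed $x$, the string $Ax$ is uniform among the strings supported in $\supp x\cup\mathsf L_E\cup\mathsf R_F$. Indeed, it vanishes outside this set, and each coordinate $v$ in the set contains a random bit that occurs in no other coordinate. That bit is $A_{vv}$ if $x_v=1$, and otherwise it is $A_{uv}$ for a partner $u$ with $x_u=1$.

Put $E^\circ=\{i:[i-w,i]\subseteq E\}$ and $F^\circ=\{j:[j,j+w]\subseteq F\}$. Give each cell a \emph{type} $(e,f)$, where $e$ is $0$ outside $E$, $1$ on $E\setminus E^\circ$ and $2$ on $E^\circ$, and $f$ is defined from $F$ in the same way. With brackets denoting indicators, define
\[
\mu_j=Q^{[j\in E^\circ]+[j\in F^\circ]},\qquad\iota_j=Q^{-[j\in E]-[j\in F]},\qquad v_j=\frac{Q^2\iota_j+\mu_j}{Q^2+1}.
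\]
We call $v_j$ the \emph{weight} of cell $j$, and $\prod_jv_j$ the weight of the pattern.

\begin{lemma}\label{le:weight}
The strings $x$ with a given pattern contribute at most its weight to Eq.~\eqref{eq:moment}. The expected number of them whose stabilizer acts nontrivially on exactly the cells of a set $\Lambda$ is at most $\prod_{j\in\Lambda}\mu_j\prod_{j\notin\Lambda}\iota_j$.
\end{lemma}

\begin{proof}
Every string with pattern $(E,F)$ is supported in $\mathsf R_{E^\circ}\cup\mathsf L_{F^\circ}$. Sum, over all $x$ supported in this set, the law of $X^xZ^z$ with $z$ uniform on $\supp x\cup\mathsf L_E\cup\mathsf R_F$. The resulting measure dominates the expected counting measure of the stabilizers in question. It is a product over cells, and its $j$th factor has total mass $\mu_j$ and mass $\iota_j$ at the identity. This proves the second claim.

Step 3 spreads the remaining mass of each factor evenly over the $Q^4-1$ nonidentity Pauli operators. The factor becomes $a_j$ times the point mass at the identity plus $c_j$ times the counting measure on all Pauli operators of the cell, where
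\[
c_j=\frac{\mu_j-\iota_j}{Q^4-1},\qquad a_j=\frac{Q^4\iota_j-\mu_j}{Q^4-1}.
\]
Both are nonnegative, since $Q^{-2}\le\iota_j\le1\le\mu_j\le Q^2$. The sum of $\tr(P\phi)^2$ over all $P$ supported in a set $\Lambda$ of cells is $Q^{2|\Lambda|}\tr\phi_\Lambda^2\le Q^{2|\Lambda|}$. (We extend $\phi$ outside $W$ by the maximally mixed state.) Expanding the product bounds the contribution by $\prod_j(a_j+Q^2c_j)=\prod_jv_j$.
\end{proof}

The weights of the nine types are
\[
\begin{array}{c|c|c|c}
(0,0),(2,2)&(1,0),(0,1),(1,2),(2,1)&(1,1)&(2,0),(0,2)\\\hline
1&(Q+1)/(Q^2+1)&2/(Q^2+1)&2Q/(Q^2+1)
\end{array}
\]
Call the types $(0,0)$ and $(2,2)$ \emph{plain}, and the other seven \emph{partial}. A partial cell has weight at most $2/Q$. In a pattern with at least one plain cell, a \emph{run} is a maximal arc of partial cells.

\begin{lemma}\label{le:count}
Put $\beta=66w^3Q^{-w}$. The possible runs starting at a given cell have total weight at most $\beta$. If $W$ is the union of all cells, then $K_W\le4\exp(2m\beta)$.
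\end{lemma}

\begin{proof}
From left to right, $e$ can change only in the order $0\to1\to2\to0$, and $f$ only in the order $0\to2\to1\to0$. In particular, adjacent plain cells have the same type. Every maximal stretch with $e=1$, or with $f=1$, has exactly $w$ cells. Call such a stretch a \emph{margin}.

Every run contains a margin. Otherwise it meets no margin, and so has only the types $(2,0)$ and $(0,2)$. The left neighbour of a $(2,0)$ cell has $e\ne0$ and $f\ne2$. It therefore belongs to the run and again has type $(2,0)$. This continues around the ring, contradicting the existence of a plain cell. The same argument applies to right neighbours of $(0,2)$ cells.

To specify a run of $w+t$ cells, choose the position of a margin in $t+1$ ways, and choose whether it belongs to $e$ or to $f$. The other coordinate changes at most three times along this margin, since four changes would enclose a whole margin. It thus has at most $3w^3$ possibilities. The remaining cells have at most $7^t$ possibilities. The total weight is at most
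\[
6w^3\Big(\frac{1+1/Q}{Q}\Big)^w\sum_{t\ge0}(t+1)\Big(\frac{14}{Q}\Big)^t\le\beta ,
\]
where we used $Q\ge\max\{28,w\}$.

Now sum over all patterns. Those with only plain cells contribute $2$. A pattern with both plain and partial cells is determined by its runs and by the type of the plain stretch after each run. These patterns contribute at most $(1+2\beta)^m-1$. Patterns with only partial cells and with a margin contribute at most $m\beta$, as we see by cutting the ring at the start of a margin. The remaining patterns are the constant ones of types $(2,0)$ and $(0,2)$, which contribute at most $1$. The total is at most $4\exp(2m\beta)$, and Lemma~\ref{le:weight} applies.
\end{proof}

\subsection{Arbitrary shadow protocols}

\begin{theorem}\label{th:lower}
Fix $\epsilon\in(0,1/2)$ and put $d_*=\min\{d,\lfloor\log_2n\rfloor\}$. Every shadow protocol that achieves cost $\epsilon$ uses $\Omega(2^{d_*}/d_*^{\,c})$ copies, where $c$ is an absolute constant.
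\end{theorem}

\begin{proof}
We may assume that $d_*$ is large. Use the random targets of depth $d_*$ with $s=\lceil\log_2d_*\rceil+5$, and let $W$ be the union of all cells. By Eq.~\eqref{eq:Qw}, Lemma~\ref{le:count} and $n\ge2^{d_*}$,
\[
\log_2K_W\le n\,2^{-d_*}\poly(d_*).
\]

We have $S(\E\psi)\ge n-2s$. Put $\rho=\E[\psi\mid\hat\bt]$. Conjugating $\rho$ by $U(\hat\bt)$ and using subadditivity gives $S(\rho)\le\sum_iH(\tr(h_i(\hat\bt)\rho))$. By concavity, $\E S(\rho)\le nH(\epsilon)$. Lemma~\ref{le:info} now gives
\[
n(1-H(\epsilon))-2s\le T\log_2K_W,
\]
which proves the claim.
\end{proof}

\subsection{Protocols of bounded range}

A window of length $L$ reveals only about $L^2/4^d$ bits per copy. To prove this we must first exclude rare choices of $A$ that create a stabilizer of unusually small support.

\begin{theorem}\label{th:range}
Fix $\epsilon\in(0,1/2)$ and let $d\le L\le n/12$. Every shadow protocol of range $L$ that achieves cost $\epsilon$ uses at least $2^{-O(\sqrt d)}\,4^d/L$ copies.
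\end{theorem}

\begin{proof}
We may assume that $d$ is large. Take $s=\lceil\sqrt d\rceil$. Then $w=O(\sqrt d)$, $Q^{-w}=2^{-d+O(\sqrt d)}$ and $\beta=2^{-d+O(\sqrt d)}$. If $2\beta L>1$, then $n\ge L\ge2^{d-O(\sqrt d)}$ and Theorem~\ref{th:lower} gives the claim. So assume $2\beta L\le1$.

By averaging, there is an arc $I$ of $L$ qubits on which the terms of the cost have mean at most $\epsilon$ for the random target. Extend $I$ by $d$ qubits on each side to obtain $I^+$, and let $\Theta$ list the output gates inside $I^+$. These gates depend only on measurements inside an arc of $3L+2d$ qubits. Let $W$ be the union of the cells meeting that arc.

If the stabilizer of $x\ne0$ is supported in $W$, then so is $x$, and $E\cup F$ lies within $w$ cells of $W$. This region has at most $L$ cells and is not the whole ring. The pattern therefore has a cell of type $(0,0)$ and at least one run. If it has just one run, that run is $E\cup F$. Call the pattern \emph{short} if it has just one run and that run has fewer than $2w$ cells. By Lemmas~\ref{le:weight} and~\ref{le:count}, the patterns that are not short contribute to Eq.~\eqref{eq:moment} at most
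\begin{equation}\label{eq:long}
\sum_{j\ge2}\frac{(2\beta L)^j}{j!}+L\sum_{r\ge2w}\Big(\frac{14}Q\Big)^r\le(2\beta L)^2+2L\Big(\frac{14}{Q}\Big)^{2w}.
\end{equation}

Now consider pairs consisting of a short pattern and a subset $\Lambda$ of its run. There are at most $N=L\,14^{2w}$ such pairs. If $E\ne\emptyset$, then $|E|-|E^\circ|\ge w$, and so $|E^\circ\cap\Lambda|-|E\setminus\Lambda|\le|\Lambda|-w$. The same holds for $F$. By Lemma~\ref{le:weight}, the expected number of stabilizers with this pattern and with cell support $\Lambda$ is at most
\begin{equation}\label{eq:short}
Q^{t(|\Lambda|-w)},
\end{equation}
where $t\in\{1,2\}$ is the number of nonempty sets among $E$ and $F$.

Fix $\alpha\in(0,1)$ with $\epsilon'=\epsilon/(1-\alpha)<1/2$. Let $\mathcal G$ be the event that no pair with $Q^{|\Lambda|-w}\le\alpha/N$ has such a stabilizer. This event depends only on $A$, and Eq.~\eqref{eq:short} gives $\Pr[\mathcal G]\ge1-\alpha$.

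After step 3, a stabilizer with cell support $\Lambda$ is uniform among $(Q^4-1)^{|\Lambda|}$ operators. Its mean value of $\tr(P\phi)^2$ is thus at most $(Q^2/(Q^4-1))^{|\Lambda|}\le4^wQ^{-2|\Lambda|}$. Each pair not excluded by $\mathcal G$ therefore contributes at most
\[
4^w\,Q^{t(|\Lambda|-w)-2|\Lambda|}\le4^w\,Q^{-2w}N/\alpha
\]
to Eq.~\eqref{eq:moment}, for both values of $t$. Sum over the pairs, add Eq.~\eqref{eq:long}, and divide by $\Pr[\mathcal G]$. The identity operator contributes exactly $1$. For the random target conditioned on $\mathcal G$, we obtain
\[
K_W\le1+2^{O(\sqrt d)}\,L^2/4^d .
\]

Under this conditioning, the terms of the cost on $I$ have mean at most $\epsilon'$, and $S(\E\psi_{I^+})\ge L+2d-2s$. The gates in $\Theta$ form a unitary $V$ on $I^+$ with $h_i(\hat\bt)=V^\dagger\ket1_i\!\bra1V$ for all $i\in I$. As in the proof of Theorem~\ref{th:lower}, this gives $\E S(\E[\psi_{I^+}\mid\Theta])\le LH(\epsilon')+2d$. By Lemma~\ref{le:info},
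\[
L(1-H(\epsilon'))-2s\le T\cdot2^{O(\sqrt d)}L^2/4^d .
\]
The left side is $\Omega(L)$ because $L\ge d$.
\end{proof}

\section{Applications}

We combine the bounds for a fixed $\epsilon\in(0,1/2)$ and a gate family containing the Clifford gates.

\subsection{The number of shadows for state preparation}

\begin{corollary}
The least number of copies with which a shadow protocol achieves cost $\epsilon$ is $\min\{n,2^d\}$, up to factors polynomial in $d$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Put $k=\max\{2^d,\lceil8/\epsilon\rceil\}$. If $n\ge12kd$, apply Theorem~\ref{th:upper} with $b=d$. Otherwise $n=O(d2^d)$, and we follow \citet{Zhao}. Global Clifford shadows estimate the fidelities with $M$ given pure states to constant accuracy from $O(\log M)$ copies \citep{HKP}. Apply this to a net of ansatz circuits, for which $\log M=O(nd\log(nd))$, and output the circuit with the largest estimate. The cost in Eq.~\eqref{eq:cost} is at most the infidelity.
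\end{proof}

Joint measurements of many copies do exponentially better when $n\ge2^d$. Cut the ring into disjoint segments of length $\Theta(d/\epsilon)$. On each segment, shadow tomography \citep{Aaronson} estimates the average of the interior terms for every circuit in a net. It uses a number of copies polynomial in the segment length and in the logarithm of the size of the net, which is $\poly(d)$. So the exponential dependence on depth in ALSO is unavoidable for classical shadows, even for pure targets of cost zero, and it disappears with quantum memory.

\subsection{Trading range for shadows}

\begin{corollary}
Let $70d/\epsilon\le L\le n/12$. The least number of copies with which a shadow protocol of range $L$ achieves cost $\epsilon$ is
\[
2^{\pm O(\sqrt d)}\max\{2^d,\;4^d/L\}.
\]
In particular, such a protocol can use $2^d\poly(d)$ copies only if $L\ge2^{d-O(\sqrt d)}$.
\end{corollary}

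\begin{proof}
Theorem~\ref{th:range} gives the lower bound for $L\le2^d$, and Theorem~\ref{th:lower} gives it for $L>2^d$. For the upper bound, apply Theorem~\ref{th:upper} with $b=d$ and with $k$ the smaller of $\lfloor L/7d\rfloor$ and $\max\{2^d,\lceil8/\epsilon\rceil\}$.
\end{proof}

\section{Conclusion and Future Direction}

A term of a local cost function is determined by the state in one light cone, but the best way to learn its gates uses outcomes exponentially farther away. For state preparation on a long ring, each doubling of the range halves the number of shadows, up to subexponential factors, from $4^d$ down to $2^d$. No nonadaptive single-copy measurement improves on the last exponent.

Three questions remain open. The first is whether about $2^d$ shadows suffice with post-processing time $2^{\poly(d)}\poly(n)$. The second is whether measurements chosen adaptively from earlier outcomes, as in standard VQA training, can beat Theorem~\ref{th:lower}. Lemma~\ref{le:info} does not cover them. The third concerns noise. Our upper bound relies on a pure target, and noise should limit the distance over which purification is useful. It would be interesting to know how the optimal exponent depends on the noise rate.

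\end{document}
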